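# Correcting Publication Bias in Many Small Meta-Analyses

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Theoretical results
   - 1.1. How many studies a known selection ratio requires
   - 1.2. An estimator with signed weights
   - 1.3. The minimax risk
   - 1.4. Conditions for a weighted average to be conservative
   - 1.5. The exact irreducible error under normal sampling errors
2. Computing the estimator

## 1. Theoretical results

### 1.1. How many studies a known selection ratio requires

Suppose affirmative studies are $\eta$ times as likely to be published as nonaffirmative ones. Mathur & VanderWeele (2020) proved that their inverse-probability-weighted estimate $\widehat\mu_\eta$ is then consistent as the number of studies grows. Because only a ratio of probabilities is specified, the weights must be normalized within the sample, which leaves a bias when the number $k$ of published studies is finite.

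That bias does not average out across meta-analyses. Yet field-wide surveys summarize bias-adjusted estimates over thousands of meta-analyses (Bartoš et al., 2024), and the median Cochrane meta-analysis has three studies (Davey et al., 2011). We therefore ask: *if $\eta$ is known exactly, how accurately can one recover the average true effect of $J$ meta-analyses with $k$ published studies each?*

We determine the minimax error for all $J$, $k$ and $\eta\ge2$ simultaneously, up to a logarithmic factor (Theorem 1.1). In particular, consistent correction is possible if and only if

$$k\;\gg\;\sqrt{\eta}+\frac{\eta}{\log J}.$$

By contrast, averaging the estimates $\widehat\mu_\eta$ fails whenever $k\le\eta/2$, however large $J$ is. Even the "worst-case" estimate, which discards the affirmative studies, is guaranteed to be conservative exactly when $\eta\le k$ (Theorem 1.2). For fixed $k$ and normal sampling errors, we find the error that remains as $J\to\infty$, including its constant (Theorem 1.3).

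Lemmas 1.1–1.3 analyze a new estimator, and Lemmas 1.4–1.5 supply the lower bound. Related work is discussed after Theorem 1.1.

**Notation and assumptions** A *literature* is a joint distribution of an underlying point estimate $\widehat\theta^*$ and its standard error $\sigma^*>0$, satisfying

$$E\big[\widehat\theta^*\mid\sigma^*\big]=\mu,\qquad s^2:=\operatorname{Var}\big(\widehat\theta^*\big)<\infty. \tag{A1}$$

A study is affirmative if $\widehat\theta^*>z\sigma^*$, where $z=\Phi^{-1}(0.975)$. Its weight $\pi$ is $1$ if it is affirmative and $\eta>1$ otherwise. Studies are drawn independently and published independently, with probability proportional to $1/\pi$. Selection on the standard error alone preserves (A1), so it can be absorbed into the literature. We condition on $k$, so the published pairs $(\widehat\theta_i,\sigma_i)$ are i.i.d.

Let $p$ and $p^*$ be the probabilities that a published study and an underlying study, respectively, are nonaffirmative. Put

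$$\delta=\frac1{\eta-1},\qquad u=\log\frac{\sqrt\eta+1}{\sqrt\eta-1}.$$

Then

$$p^*=\frac{(1+\delta)p}{p+\delta},\qquad 1-p^*=\frac{\delta(1-p)}{p+\delta},\qquad \cosh u=1+2\delta,\qquad \sinh^2u=4\delta(1+\delta). \tag{1.1}$$

Throughout, $c$ and $C$ denote positive universal constants. For $\eta\ge2$ we have $u<1.8$, $\delta\le 1$ and $u^2\asymp\delta\asymp1/\eta$.

Selection does not change the means $\mu_{\mathcal N},\mu_{\mathcal A}$ or the variances $v_{\mathcal N},v_{\mathcal A}$ of the nonaffirmative and affirmative estimates. With $\Delta=\mu_{\mathcal A}-\mu_{\mathcal N}$,

$$\mu=p^*\mu_{\mathcal N}+(1-p^*)\mu_{\mathcal A},\qquad s^2=p^*v_{\mathcal N}+(1-p^*)v_{\mathcal A}+p^*(1-p^*)\Delta^2. \tag{1.2}$$

We observe $J\ge2$ independent meta-analyses of size $k$, drawn from arbitrary literatures with $s_j\le1$. The target is $\bar\mu=J^{-1}\sum_j\mu_j$. The minimax risk is

$$R(J,k,\eta)=\inf_T\,\sup\,\big\{E(T-\bar\mu)^2\big\}^{1/2},$$

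where the infimum is over all functions of the published data and the supremum is over the $J$ literatures. Pooling all $Jk$ studies into one $\widehat\mu_\eta$ does not estimate $\bar\mu$, since it weights literature $j$ by $1+(\eta-1)p_j$.

The answer involves the convex function

$$\Lambda(t)=\sup_{r\ge0}\{tr-\log\cosh r\}=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t),\qquad 0\le t\le1.$$

The supremum is infinite for $t>1$. Let $L=\log J$, and define

$$m=\max\big\{x\in[0,k]:k\Lambda(x/k)\le L/2\big\},\qquad \rho=\min\Big\{1,\;e^{-mu}+\sqrt{\eta/(kJ)}\Big\}. \tag{1.3}$$

The rate in Theorem 1.1 is $\rho$. Since $t^2/2\le\Lambda(t)\le t^2\log2$ on $[0,1]$,

$$\min\Big\{k,\sqrt{kL/(2\log2)}\Big\}\le m\le\min\big\{k,\sqrt{kL}\big\}. \tag{1.4}$$

### 1.2. An estimator with signed weights

For a polynomial $f(p)=\sum_jf_jp^j$ of degree at most $N$, write

$$f^{[N]}(n)=\sum_jf_j\,\frac{n(n-1)\cdots(n-j+1)}{N(N-1)\cdots(N-j+1)}.$$

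This is the unique unbiased estimator of $f(p)$ from $n\sim\operatorname{Bin}(N,p)$.

Now let $n$ be the number of published nonaffirmative studies in one meta-analysis. Let $\bar\theta_{\mathcal N}$ and $\bar\theta_{\mathcal A}$ be the simple means of the two groups of estimates. For a polynomial $P$ of degree at most $k$ with $P(0)=0$ and $P(1)=1$, set

$$T[P]=a(n)\,\bar\theta_{\mathcal N}+\{1-a(n)\}\,\bar\theta_{\mathcal A},\qquad a=P^{[k]}.$$

An empty group receives weight zero, because $a(0)=0$ and $a(k)=1$.

Write $1-2p=\cos\varphi$ with $\varphi\in[0,\pi]$. For an integer $1\le d\le k$, define

$$P_d(p)=p+\sin\varphi\sum_{j=1}^{d-1}\gamma_j\sin j\varphi,\qquad \gamma_j=\frac{\sinh((d-j)u)}{\sinh(du)},\qquad \widetilde\mu_d=T[P_d]. \tag{1.5}$$

The function $P_d$ is a polynomial in $p$ of degree at most $d$. Increasing $d$ reduces the bias and eventually inflates the variance. We treat the bias first.

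**Lemma 1.1** (Bias)**.** *For every $\eta>1$,*

$$p^*-P_d(p)=\sqrt{p^*(1-p^*)}\;\frac{\sin d\varphi}{\sinh(du)}. \tag{1.6}$$

*Consequently, $|E\widetilde\mu_d-\mu|\le s/\sinh(du)$.*

*Proof.* We have $\gamma_0=1$, $\gamma_d=0$ and $\gamma_{j-1}+\gamma_{j+1}=2\gamma_j\cosh u$. Also $4(p+\delta)=2(\cosh u-\cos\varphi)$. Telescoping therefore gives

$$4(p+\delta)\sum_{j=1}^{d-1}\gamma_j\sin j\varphi=\sin\varphi-\gamma_{d-1}\sin d\varphi. \tag{1.7}$$

By (1.1),

$$p^*-p=\frac{\sin^2\varphi}{4(p+\delta)},\qquad \sqrt{p^*(1-p^*)}=\frac{\sinh u\,\sin\varphi}{4(p+\delta)}.$$

Multiplying (1.7) by $\sin\varphi/\{4(p+\delta)\}$ proves (1.6). The bias equals $\{p^*-P_d(p)\}\Delta$, and $\sqrt{p^*(1-p^*)}\,|\Delta|\le s$ by (1.2). □

The next lemma explains the appearance of $\Lambda$. For complex $\zeta$, define $r(\zeta)\ge0$ by

$$\cosh r(\zeta)=|\zeta|+|1-\zeta|.$$

We use two classical inequalities for a polynomial $g$ of degree at most $j$ with $|g|\le1$ on $[0,1]$. Bernstein's inequality gives $|g(\zeta)|\le e^{jr(\zeta)}$, and Markov's inequality gives $|g'|\le2j^2$ on $[0,1]$. Write $\|f\|^2=E\big[f^{[k-1]}(n')^2\big]$, where $n'\sim\operatorname{Bin}(k-1,p)$.

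**Lemma 1.2** (Second moments)**.** *Let $1\le\ell\le k$, let $f$ be a real polynomial of degree at most $\ell-1$, and put*

$$B_\ell=C(1+\ell^2\delta)(1+\ell^2/k)^6e^{k\Lambda(\ell/k)}.$$

*(a) If $|f|\le1$ on $[0,1]$, then $\|f\|\le B_\ell$.*

*(b) If $|xf(x)|\le2$ on $[0,1]$, then $(p+\delta)\|f\|\le B_\ell$.*

*Proof.* Regard $f^{[k-1]}(n')$ as a symmetric multilinear function of $k-1$ Bernoulli variables. Expanding it in products of the centered variables, which are orthogonal, gives

$$\|f\|^2=\sum_{j=0}^{k-1}\binom{k-1}{j}^{-1}\Big(\frac{f^{(j)}(p)}{j!}\Big)^2\{p(1-p)\}^j.$$

Let $Y$ be standard exponential, and let $Z$ be a rotation-invariant complex variable with $|Z|^2=e^{Y/k}-1$. A beta integral gives $E|Z|^{2j}=\binom{k-1}j^{-1}$ for $j\le k-1$. Hence

$$\|f\|^2=E|f(\zeta)|^2,\qquad \zeta=p+\sqrt{p(1-p)}\,Z.$$

By the Cauchy–Schwarz inequality,

$$|\zeta|+|1-\zeta|=\sqrt p\,\big|\sqrt p+\sqrt{1-p}\,Z\big|+\sqrt{1-p}\,\big|\sqrt{1-p}-\sqrt p\,Z\big|\le\sqrt{1+|Z|^2}.$$

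Thus $r=r(\zeta)$ satisfies $2k\log\cosh r\le Y$.

Put $\lambda=1+\ell^2/k$. We bound $2(\ell-1)r-Y$ in two ways. By the definition of $\Lambda$, it is at most $2k\Lambda(\ell/k)$. Also, $\operatorname{arcosh}(e^x)\le x+\sqrt{2x}$. Considering $\ell\le k/2$ and $\ell>k/2$ separately shows that $1-(\ell-1)/k\ge1/(4\lambda)$. Therefore

$$2(\ell-1)r-Y\le-\frac{Y}{4\lambda}+2\sqrt{\lambda Y}\le-\frac Y{8\lambda}\qquad\text{when }Y\ge256\lambda^3.$$

Integrating over the two ranges of $Y$ yields

$$E\big[(1+Y)^2e^{2(\ell-1)r}\big]\le C\lambda^9e^{2k\Lambda(\ell/k)}. \tag{1.8}$$

Part (a) follows from (1.8) and Bernstein's inequality.

For (b), Markov's inequality applied to $xf(x)$ gives $|f|\le4\ell^2$ on $[0,1]$. Apply Bernstein's inequality to $f$ and to $xf(x)$, and use $e^r\le6\max(|\zeta|,1)$. This gives

$$|f(\zeta)|\le4\ell^2e^{(\ell-1)r},\qquad \min(|\zeta|,1)\,|f(\zeta)|\le12e^{(\ell-1)r}.$$

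From $p\le|\zeta|+\sqrt p\,|Z|$ we get $p\le2|\zeta|+|Z|^2$. Since $p\le1$ and $\min(|Z|^2,1)\le2Y/k$, it follows that $p\le2\min(|\zeta|,1)+2Y/k$. Consequently,

$$(p+\delta)|f(\zeta)|\le24(1+\ell^2\delta)\,\lambda\,(1+Y)\,e^{(\ell-1)r}.$$

Squaring and applying (1.8) proves (b). □

**Lemma 1.3** (Variance)**.** *For $\eta\ge2$ and $1\le d\le k$,*

$$\operatorname{sd}(\widetilde\mu_d)\le Cs\sqrt{\eta/k}\;(1+du)^4(1+d^2/k)^6\max\big\{1,\,e^{k\Lambda(d/k)-du}\big\}.$$

*Proof.* We bound the variance of a general $T[P]$, apply the bound to a family that does not involve $\eta$, and then write $\widetilde\mu_d$ as a mixture of that family.

Let $G=P/p$ and $H=(1-P)/(1-p)$, both polynomials. Then

$$a(n)=\tfrac nk\,G^{[k-1]}(n-1),\qquad 1-a(n)=\tfrac{k-n}k\,H^{[k-1]}(n),\qquad a(n+1)-a(n)=\tfrac1k\,(P')^{[k-1]}(n).$$

Conditioning on $n$, with $0/0=0$, gives

$$\operatorname{Var}T[P]=v_{\mathcal N}E\frac{a(n)^2}n+v_{\mathcal A}E\frac{\{1-a(n)\}^2}{k-n}+\Delta^2\operatorname{Var}a(n).$$

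We evaluate the first two expectations directly and apply the Efron–Stein inequality to the last term:

$$k\operatorname{Var}T[P]\le p\,v_{\mathcal N}\|G\|^2+(1-p)\,v_{\mathcal A}\|H\|^2+p(1-p)\Delta^2\|P'\|^2.$$

By (1.1), both $p/p^*$ and $p(1-p)/\{p^*(1-p^*)\}$ are at most $(p+\delta)^2/\delta$, while $(1-p)/(1-p^*)\le2/\delta$. With (1.2), this gives

$$k\operatorname{Var}T[P]\le2\eta s^2\max\big\{(p+\delta)\|G\|,\ \|H\|,\ (p+\delta)\|P'\|\big\}^2. \tag{1.9}$$

Next define

$$Q_\ell=p+\sin\varphi\sum_{j=1}^{\ell-1}(1-j/\ell)\sin j\varphi.$$

Letting $u\to0$ in (1.7) shows that $1-Q_\ell=(1-p)H_\ell$, where $H_\ell=\sin\ell\varphi/(\ell\sin\varphi)$. Differentiation gives $2pQ_\ell'=H_\ell-\cos\ell\varphi$. Hence $|H_\ell|\le1$, $|Q_\ell|\le2$ and $|pQ_\ell'|\le1$ on $[0,1]$. By Lemma 1.2 and (1.9),

$$\operatorname{sd}(T[Q_\ell])\le s\sqrt{2\eta/k}\;B_\ell.$$

Finally, set $\gamma_j=0$ for $j>d$, and let $\omega_\ell=\ell(\gamma_{\ell-1}-2\gamma_\ell+\gamma_{\ell+1})$ for $1\le\ell\le d$. Summing by parts twice gives $\gamma_j=\sum_\ell\omega_\ell(1-j/\ell)_+$ for $j\ge0$. Thus

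$$\sum_\ell\omega_\ell=1,\qquad \widetilde\mu_d=\sum_\ell\omega_\ell\,T[Q_\ell].$$

The weights are nonnegative. Indeed, $\omega_\ell=4\delta\ell\gamma_\ell\le4\delta\ell e^{-\ell u}$ for $\ell<d$, and $\omega_d=d\sinh u/\sinh(du)$. In particular,

$$\sum_\ell\omega_\ell e^{\ell u}\le C(1+du)^2.$$

The convex function $\ell\mapsto k\Lambda(\ell/k)-\ell u$ is maximized over $[0,d]$ at an endpoint, and $1+\ell^2\delta\le C(1+du)^2$. Minkowski's inequality completes the proof. □

### 1.3. The minimax risk

The lower bound comes from a simpler *count problem*. In it, one observes independent $n_j\sim\operatorname{Bin}(k,p_j)$ for $j=1,\dots,J$, with arbitrary $p_j\in[0,1]$, and estimates $J^{-1}\sum_j(1-2p_j^*)$. Let $R_0(J,k,\eta)$ be its minimax root-mean-square error.

Say that a literature has *normal errors* if $\sigma^*=\sigma$ is constant and $\widehat\theta^*\mid\theta\sim N(\theta,\sigma^2)$, where $\theta$ is the study's true effect. A study with true effect $\theta$ is then published with probability proportional to

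$$S(\theta)=\eta^{-1}+(1-\eta^{-1})\,\Phi(\theta/\sigma-z).$$

**Lemma 1.4** (Reduction to counts)**.** *Fix $\sigma>0$ and $\theta_0<\theta_1$, and let $\widetilde\eta=S(\theta_1)/S(\theta_0)$. Over literatures with normal errors and true effects in $\{\theta_0,\theta_1\}$, the minimax risk for $\bar\mu$ is at least $\frac12(\theta_1-\theta_0)R_0(J,k,\widetilde\eta)$.*

*Proof.* The published and underlying probabilities of $\theta_0$ are related as $p$ and $p^*$ are in (1.1), with $\widetilde\eta$ in place of $\eta$. In that notation, $\mu=\theta_1-(\theta_1-\theta_0)p^*$.

Reveal the true effects of the published studies, which cannot increase the minimax risk. Given these effects, the distribution of the estimates does not involve $p$. The numbers of published studies with effect $\theta_0$ are therefore sufficient, and they form the count problem. □

**Lemma 1.5** (Lower bounds for counts)**.** *For every $\eta>1$,*

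$$R_0\ge c\min\big\{1,\sqrt{\eta/(kJ)}\big\},\qquad R_0+J^{-1/2}\ge ce^{-mu}. \tag{1.10}$$

*Proof.* Both parts use Le Cam's bound: if two data distributions are within total variation $1/2$ and their targets differ by $D$, then every estimator has root-mean-square error at least $D/4$ under one of them.

For the first part, compare $p_j^*\equiv\frac12$ with $p_j^*\equiv\frac12-\epsilon$. The corresponding values of $p$ differ by at most $4\epsilon/\eta$, and the first satisfies $p(1-p)\ge1/(4\eta)$. The $\chi^2$ divergence per study is thus at most $64\epsilon^2/\eta$. Take $\epsilon=\frac1{16}\min\{1,\sqrt{\eta/(kJ)}\}$. The divergence for all $kJ$ studies is then at most $e^{1/4}-1$, and Le Cam's bound applies.

For the second part we construct two priors on $p$. Let $M=\lfloor m\rfloor+1$ and $\alpha=e^{-u}$, and define

$$K(w)=\frac{(1-\alpha^2)w^M}{(1-\alpha w)^2},\qquad p(w)=\frac12-\frac{w+w^{-1}}4.$$

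Let $\nu$ be the signed measure on $[0,1]$ obtained by mapping $\operatorname{Re}K(e^{i\varphi})\,d\varphi/(2\pi)$, for $\varphi\in[0,2\pi)$, through $p(e^{i\varphi})$. Its total mass is $K(0)=0$. On the circle $w=e^{-r+i\varphi}$ with $r\ge0$,

$$|p(w)|+|1-p(w)|=\cosh r,\qquad \int|K(w)|\,\frac{d\varphi}{2\pi}=\frac{(1-\alpha^2)e^{-Mr}}{1-\alpha^2e^{-2r}}\le e^{-Mr}.$$

Let $\Pi_r$ be the distribution of $|p(w)|/\cosh r$ when $\varphi$ has density proportional to $|K(w)|$ on this circle. Note that $|\nu|\le\Pi_0$.

Write $b_n(p)=\binom knp^n(1-p)^{k-n}$. By Cauchy's theorem, the average of $b_n(p(w))K(w)$ over the circle does not depend on $r$. Moreover,

$$|b_n(p(w))|=(\cosh r)^k\;b_n\big(|p(w)|/\cosh r\big).$$

It follows that

$$\Big|\int b_n\,d\nu\Big|\le e^{-Mr}(\cosh r)^k\int b_n\,d\Pi_r. \tag{1.11}$$

Since $M>m$, we have $k\Lambda(M/k)>L/2$. We may therefore fix $r$ with $e^{-Mr}(\cosh r)^k\le J^{-1/2}$.

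Take the probability measures

$$\Pi=\tfrac12(\Pi_0+\Pi_r),\qquad \Pi'=\Pi+\tfrac14\nu,$$

and draw $p_1,\dots,p_J$ independently from one of them. By (1.11), the $\chi^2$ divergence between the two distributions of a single count is at most $1/(8J)$. For all $J$ counts it is at most $e^{1/8}-1$.

It remains to separate the targets. By (1.1),

$$1-p^*=-\delta+\frac{\sinh u}2\cdot\frac{\sinh u}{\cosh u-\cos\varphi}.$$

The last factor is the Poisson kernel at $\alpha$. Hence

$$\int(1-p^*)\,d\nu=\tfrac12K(\alpha)\sinh u=\tfrac14\alpha^{M-1}.$$

The two prior means of the target thus differ by $\alpha^{M-1}/8\ge e^{-mu}/8$. Under either prior, the target has standard deviation at most $J^{-1/2}$. An estimator with maximum risk $R'$ therefore estimates each prior mean with root-mean-square error at most $R'+J^{-1/2}$. Le Cam's bound finishes the proof. □

**Theorem 1.1** (Minimax risk)**.** *For all $J\ge2$, $k\ge1$ and $\eta\ge2$, with $\rho$ as in (1.3),*

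$$\frac{c\,\rho}{\log(e/\rho)}\;\le\;\min\{R(J,k,\eta),1\}\;\le\;C\rho\,\log^{11}(e/\rho).$$

*When $\rho<e^{-3}$, the upper bound is attained by averaging $\widetilde\mu_d$ over the meta-analyses, with $d=\lfloor\{\log(1/\rho)-1\}/u\rfloor$.*

*Proof.* For the lower bound, apply Lemma 1.4 with $\theta_1=-\theta_0=\frac12$, and let $\sigma\to0$. Then $s\le1$ eventually and $\widetilde\eta\to\eta$. So (1.10) holds for $R$, with a smaller $c$.

If $\sqrt{\eta/(kJ)}\ge e^{-mu}$, the first inequality in (1.10) gives $R\ge c\rho$. Otherwise $\rho\le2e^{-mu}$, so $mu\le\log(e/\rho)$. By (1.4) we have $m^2\ge k/2$, and hence $\sqrt{k/\eta}\le Cmu$. The first inequality in (1.10) now gives

$$J^{-1/2}\le Cmu\sqrt{\eta/(kJ)}\le Cmu\,R.$$

Inserting this in the second inequality yields $(1+Cmu)R\ge c\rho$, as required.

For the upper bound, put $y=\log(1/\rho)$. The claim is trivial if $y\le3$, so assume $y>3$. Then $y\le mu$ and $1\le d\le(1-1/y)m$. Also $du>y-2.8$, so Lemma 1.1 bounds the bias by $C\rho$.

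Convexity of $\Lambda$ gives $k\Lambda(d/k)\le(1-1/y)L/2$. By (1.4) and $mu>3$, we have $d^2/k\le L$ and $\eta/k\le Cm^2/k\le CL$. Lemma 1.3 therefore bounds the standard deviation of the average by

$$Cy^4\Big\{L^6\sqrt{\eta/(kJ)}+L^{13/2}e^{-L/(2y)}\rho\Big\}.$$

The second term in braces is at most $Cy^{13/2}\rho$. If $L\le4y$, the first is at most $Cy^6\rho$. If $L>4y$, the first is at most $CL^{13/2}e^{-L/2}\le Ce^{-L/4}\le C\rho$. □

**Corollary 1.1** (Threshold and exponent)**.** *Let $\eta\ge2$.*

*(a) Along any sequence of triples $(J,k,\eta)$, we have $R\to0$ if and only if $k/\sqrt\eta\to\infty$ and $k\log J/\eta\to\infty$.*

*(b) Suppose $\eta$ is fixed, $J\to\infty$ and $k/\log J\to\kappa\in(0,\infty)$. Then $R=J^{-\beta+o(1)}$, where*

$$\beta=\min\{\tfrac12,\ \kappa tu\},\qquad t=\max\{x\in[0,1]:\Lambda(x)\le1/(2\kappa)\}.$$

*For $\eta\le9$, this simplifies to $\beta=\min\{\frac12,\kappa u\}$.*

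*Proof.* By Theorem 1.1, $R\to0$ if and only if $\rho\to0$. By (1.4), the two conditions in (a) are together equivalent to $mu\to\infty$. The second of them also implies $\eta/(kJ)\to0$.

Part (b) follows from $m/\log J\to\kappa t$. If $\eta\le9$, then $u\ge\log2$. In that case $t<1$ forces $\kappa tu\ge\kappa\Lambda(t)=\frac12$, which gives the simplification. □

The lower bound does not depend on unrealistically precise studies. For true effects $\pm2\sigma$, Lemma 1.4 gives $\widetilde\eta\ge\eta/2$ whenever $\eta\le800$.

The strategy of pairing polynomial approximation with moment-matching priors is due to Lepski et al. (1999) and Cai & Low (2011). Our estimator is closest in spirit to the Chebyshev estimators of Wu & Yang (2019) for support size and Ma et al. (2021) for off-policy evaluation. Those estimators also gain a logarithm in sample size, but the constants in their error exponents are not shown to be optimal. Polyanskiy & Wu (2019) characterize the risk for averages of this general kind through a convex program and evaluate it in other models by complex analysis. Our use of complex analysis follows that idea.

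For binomial counts, Tian et al. (2017) and Vinayak et al. (2019) recover the distribution of the $p_j$ to Wasserstein error of order $1/m$ over a range of $k$. Vinayak et al. also bound the coefficients of Chebyshev polynomials in the binomial basis. Because $p\mapsto p^*$ has Lipschitz constant $\eta$, these results give an error of order $\eta/m$ in the count problem, in place of $e^{-mu}$. Lee & Kennedy (2026) obtain minimax rates for a smooth density of the $p_j$.

Exponentially small *bias* is known for average effects in panel models (Davezies et al., 2021; Beyhum et al., 2026) and for self-normalized importance sampling (Cardoso et al., 2022). To our knowledge, the new contribution of Theorem 1.1 is the *risk*, with the same exponent $mu$ in both bounds and with constants uniform in $J$, $k$ and $\eta$. We have not determined the correct power of the logarithm.

### 1.4. Conditions for a weighted average to be conservative

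We next show that signed weights cannot be avoided when $k$ is small relative to $\eta$. Let $w_i$ be a positive function of $\sigma_i$, and let

$$\widehat\mu_\eta=\frac{\sum_i\pi_iw_i\widehat\theta_i}{\sum_i\pi_iw_i}.$$

Let $\widehat\mu_\infty$ be the worst-case estimate, namely the $w$-weighted mean of the nonaffirmative studies. If there are none, we define it as the simple mean of all studies.

**Theorem 1.2** (Weighted averages)**.**

*(a) For every literature, $E\widehat\mu_\eta\ge\mu$.*

*(b) If $\eta\le k$, then $E\widehat\mu_\infty\le\mu$ for every literature.*

*(c) If $\eta>k$, there is a literature with $s\le1$ for which $E[\min_i\widehat\theta_i]>\mu$. If $\eta\ge2k$, the excess can be made larger than $0.08$.*

*Proof.* Condition on the standard errors, and put

$$g_i=E\big[(\mu-\widehat\theta_i)\mathbb 1\{i\text{ nonaffirmative}\}\mid\sigma_i\big].$$

Assumption (A1) gives $E[\pi_i(\widehat\theta_i-\mu)\mid\sigma_i]=0$, so

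$$\eta g_i=E\big[(\widehat\theta_i-\mu)\mathbb 1\{i\text{ affirmative}\}\mid\sigma_i\big].$$

The first expression is nonnegative if $z\sigma_i\le\mu$, and the second is nonnegative otherwise. Thus $g_i\ge0$.

Given the other studies' statuses, let $\lambda_i^{\mathcal A}$ and $\lambda_i^{\mathcal N}$ be the normalized weights that study $i$ would receive if affirmative and if nonaffirmative. The bias is

$$\sum_iE\big[g_i(\eta\lambda_i^{\mathcal A}-\lambda_i^{\mathcal N})\big].$$

For $\widehat\mu_\eta$, write $W_i=\sum_{l\ne i}\pi_lw_l$. The difference in parentheses is

$$\frac{\eta w_i}{w_i+W_i}-\frac{\eta w_i}{\eta w_i+W_i}\ge0,$$

which proves (a). For $\widehat\mu_\infty$, the difference is $\eta/k-1$ if all other studies are affirmative, and $-\lambda_i^{\mathcal N}$ otherwise. This proves (b).

For (c), take normal errors and true effects $\pm\frac12$, and let $\sigma\to0$ with the distribution of true effects held fixed. Then

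$$E\big[\min_i\widehat\theta_i\big]-\mu\to(1-p)^k-(1-p^*).$$

The limit vanishes at $p=0$ and has derivative $\eta-k$ there, so it is positive for small $p$. If $\eta\ge2k$, take $p=1/(4k)$. Then $(1-p)^k\ge\frac34$ and $1-p^*\le1/(1+\eta p)\le\frac23$, so the limit is at least $\frac1{12}$. □

Part (c) covers every weighted average with nonnegative weights. This includes random-effects weights with estimated heterogeneity and the estimator of Cardoso et al. (2022). In the range

$$\sqrt\eta+\eta/\log J\ll k\le\eta/2,$$

averaging any such estimates across meta-analyses is inconsistent, whereas averaging $\widetilde\mu_d$ is consistent.

The difference is also large for fixed $\eta$. With equal standard errors, the bias of $\widehat\mu_\eta$ is $\Delta\{p^*(p)-Ep^*(n/k)\}$. Since $p^*$ is strongly concave in $p$, this is at least a positive multiple of $1/k$ when $0<p<1$. In the setting of Corollary 1.1(b), averaging $\widehat\mu_\eta$ therefore has error at least of order $1/\log J$, against the optimal $J^{-\beta+o(1)}$.

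### 1.5. The exact irreducible error under normal sampling errors

Now hold $k$ fixed. Assume normal errors with a known common $\sigma$. In literature $j$, the true effects have an arbitrary distribution on $[\theta_0,\theta_1]$, with standard deviation $\tau_j$. Put $\bar\tau=J^{-1}\sum_j\tau_j$. Let $\widetilde u$ be the value of $u$ corresponding to $\widetilde\eta=S(\theta_1)/S(\theta_0)$.

**Theorem 1.3** (Irreducible error)**.** *Fix $k$, $\eta>1$, $\sigma$ and $\theta_0<\theta_1$. As $J\to\infty$, there is an estimator of $\bar\mu$ whose root-mean-square error is at most*

$$\frac{\bar\tau}{\sinh(k\widetilde u)}+O(J^{-1/3}),$$

*uniformly over the literatures. If $\Gamma<1/\sinh(k\widetilde u)$, no estimator has error at most $\Gamma\bar\tau+o(1)$ uniformly.*

*Proof.* We construct the estimator within one meta-analysis. All expectations refer to published studies. With $W=1/S(\theta)$, we have $E[\pi\mid\theta]=W$ and $\mu=E[\pi\widehat\theta]/E\pi$. The underlying distribution of $\theta$ has density $W/EW$ with respect to the published one.

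Define $\varphi\in[0,\pi]$ by

$$S(\theta_1)\,E\pi=1+(\widetilde\eta-1)\sin^2(\varphi/2).$$

Apply the Cauchy–Schwarz inequality under the underlying distribution, and then bound $1/W$ by its chord over the range of $W$. This gives

$$|E\theta-\mu|\le\tau\sqrt{EW\cdot E[1/W]-1}\le\tau\,\frac{\sin\varphi}{\sinh\widetilde u}. \tag{1.12}$$

Integration by parts gives $E[\widehat\theta\mid\theta]=\theta+\sigma^2S'(\theta)/S(\theta)$. The ratio $S'/S$ equals $1-\eta^{-1}$ times the right limit at $z\sigma$ of the published density of $\widehat\theta$ given $\theta$. Hence the function

$$\psi(x)=x-\sigma^2(1-\eta^{-1})\,h^{-1}\,\mathbb 1\{z\sigma<x<z\sigma+h\}$$

satisfies $E\psi(\widehat\theta)=E\theta+O(h)$ and $E\psi(\widehat\theta)^2=O(1/h)$ uniformly as $h\to0$.

Let

$$q=\frac{\sin k\varphi}{\sin\varphi}\cdot\frac{\sinh\widetilde u}{\sinh(k\widetilde u)}.$$

Then $|q|\le1$, and $q$ is a polynomial of degree $k-1$ in $E\pi$. This polynomial equals $1$ at $E\pi=0$, which corresponds to $\cos\varphi=\cosh\widetilde u$. It follows that

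$$(1-q)\mu+q\,E\psi(\widehat\theta)=E[\pi\widehat\theta]\,\frac{1-q}{E\pi}+q\,E\psi(\widehat\theta)$$

is a linear combination of products of at most $k$ expectations. Estimate each product without bias by using a different study for each factor.

By (1.12), the resulting estimator has bias at most $\tau/\sinh(k\widetilde u)+O(h)$ for $\mu$. Its variance is $O(1/h)$, because $\psi$ occurs at most once in each product. Averaging over the meta-analyses with $h=J^{-1/3}$ proves the first claim.

For the second claim, use the two-point literatures of Lemma 1.4. For these, $\tau=(\theta_1-\theta_0)\sqrt{p^*(1-p^*)}$. Consider the $k+2$ nodes

$$p=0,\qquad p=\sin^2\frac{(2j-1)\pi}{4k}\quad(j=1,\dots,k),\qquad p=1.$$

The divided difference on these nodes has alternating signs and annihilates polynomials of degree at most $k$. Rescale it as $\Pi_+-\Pi_-$, where $\Pi_\pm$ are probability measures with disjoint supports. Drawing the $p_j$ independently from either measure gives the same distribution of published data.

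Let $\mu_\pm$ and $\tau_\pm$ be the corresponding prior means. Integrate (1.6), with $d=k$ and $\widetilde\eta$ in place of $\eta$, against $\Pi_+-\Pi_-$. The right side of (1.6) vanishes at the endpoints, and $\sin k\varphi$ alternates between $1$ and $-1$ at the other nodes. Hence

$$|\mu_+-\mu_-|=\frac{\tau_++\tau_-}{\sinh(k\widetilde u)}>0.$$

Any estimator $T$ has the same expectation under both priors. An error bound of $\Gamma\bar\tau+o(1)$ would give $|ET-\mu_\pm|\le\Gamma\tau_\pm+o(1)$. The triangle inequality then forces $\Gamma\ge1/\sinh(k\widetilde u)$. □

Thus, under normal errors, the error that no number of meta-analyses can remove is due entirely to heterogeneity within meta-analyses. For $\widetilde\eta=4$ and $k=3$, it is $0.074\,\bar\tau$. For $\widetilde\eta=25$, it is $0.65\,\bar\tau$, $0.27\,\bar\tau$ and $0.035\,\bar\tau$ at $k=3$, $5$ and $10$, respectively.

## 2. Computing the estimator

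To compute $\widetilde\mu_d$, expand (1.5) in powers of $p$ and tabulate $a(n)=P_d^{[k]}(n)$. For $\eta=4$ and $d=k=3$, the total weights on the nonaffirmative studies are as follows.

| Number of nonaffirmative studies | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\widehat\mu_\eta$, equal standard errors | 0 | 2/3 | 8/9 | 1 |
| $\widetilde\mu_3$ | 0 | 283/273 | 230/273 | 1 |

As an example, suppose the true effects are $\pm1$ with equal probability and the standard errors are equal and negligible, so that $p=0.2$. Summing over the four values of $n$ shows that $\widehat\mu_\eta$ has bias $0.301$ and standard deviation $0.728$. The corresponding values for $\widetilde\mu_3$ are $0.026$ and $1.003$. The average of $\widetilde\mu_3$ is the more accurate once $J\ge6$. At $J=100$, its root-mean-square error is $0.10$, against $0.31$ for $\widehat\mu_\eta$.

For a single meta-analysis in this example, $\widehat\mu_\eta$ remains preferable, so the signed weights are intended for collections. Lemmas 1.1 and 1.3 apply to each meta-analysis separately, and the estimator can therefore be used when $k$ or $\eta$ varies across the collection. The lower bounds are proved only for common $k$ and $\eta$. All of the results assume independent studies.
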